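# Sequential Detection with Additive Mutual Information Stopping Cost: Convexity of the Stopping Set and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Bitmead, Gevers and Miehling showed that the optimal rule for ending the observation of $L\ge2$ Gaussian targets, under an additive mutual information stopping cost, is monotone in the Kalman filter covariances. This paper asks how far that result can be strengthened. For fixed prior covariances, we show that the stopping set is also convex once the covariance of the highest priority target is replaced by its inverse.

The main result is a converse. Every closed convex monotone set of $L$-tuples of positive definite $m\times m$ matrices agrees, within a factor $1+\varepsilon$ on any compact range, with a section of the stopping set of a model with $2m^2+5$ states per target. The section holds the initial covariance of the additional states at the identity. The dimension depends on neither the set nor $\varepsilon$, and order $m^2$ is necessary when no detections are missed. The models constructed have unstable dynamics, singular process noise and a small operating cost. For models of this dimension, we also find the exact worst-case order of the number of linear tests needed to approximate these sections. No policy family of finite VC dimension approximates all of them within any constant factor.

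## I. Introduction

A sensor tracks $L$ linear Gaussian targets and sometimes fails to detect them. At each epoch, a decision maker either pays for one more round of measurements or stops. On stopping, it is credited with the mutual information of the highest priority target and charged the sum of the mutual informations of the others. Krishnamurthy, Bitmead, Gevers and Miehling [1] proved that the optimal decision is monotone in the target covariances. On this basis they proposed searching over four finitely parametrized families of monotone policies.

Which monotone policies are actually optimal for some model? Our answer is that, after a change of coordinates and up to sections and limits, they are exactly the policies with a convex stopping set.

*Why ask for a converse?* A structural theorem is useful because it narrows the search for a policy, and a converse shows when no further narrowing is possible. One might hope for much more structure here, since a model of fixed dimension has only finitely many parameters. We show that this does not help. The decision depends on arbitrarily many future Riccati updates, and these can read an arbitrarily long list of linear inequalities from the digits of a few rotation angles.

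**Organization and Main Results:**

(i) Section II specifies the targets and the tracker.

(ii) Section III states the main result, Theorem 1. It comprises convexity of the stopping set, the converse for sections of models with $2m^2+5$ states, and a lower bound of $m^2/4$ states when detection is certain. Convexity follows from a property of iterated Riccati updates (Theorem 2).

(iii) Section IV treats parametrized policies. Let $d=Lm(m+1)/2$. Reproducing the optimal decision on such a section, within a factor $1+\varepsilon$ on a fixed compact range, takes $\Theta(\varepsilon^{-(d-1)/2})$ linear tests in the worst case. Over arbitrary ranges, the families of [1] can misplace the decision boundary by an arbitrarily large factor (Theorem 3).

(iv) Section V applies the results to the switching curve for two scalar targets.

(v) The Appendix contains the proofs.

*Related work.* Lovejoy [2] studied convexity of policy regions in the belief for finite-state partially observed problems. That argument does not apply here, because the stopping cost is nonlinear in the belief and mixtures of Gaussians are not Gaussian. Monotonicity followed by a search over a small policy family remains in use; see [3] for a recent example in a different model.

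Concavity of the Riccati map is well known and is used with a log-determinant cost in [4]. Tanaka et al. [5] use convexity in $P$ of $\log\det(FPF^\top+Q)-\log\det P$, a special case of Theorem 2. Our proof of that theorem rests on a lemma of Diggavi and Cover [6]; see also [7].

We borrow two further ideas. Lemma 1 adapts Dudley's approximation of convex bodies [8], from which the exponent $(d-1)/2$ is familiar. Lemma 2 starts from the digit trick showing that sinusoids have infinite VC dimension [9], and adds a third-order recurrence that selects when the digits are read. To our knowledge, neither the convexity of this stopping set nor a converse has appeared before.

## II. Target Dynamics and Tracker

Target $l\in\{1,\dots,L\}$, where $L\ge2$, has state $s^l_k\in\mathbb R^n$ and measurement $z_k^l$ given by
$$s^l_{k+1}=F_ls^l_k+w^l_k,\qquad z^l_k=H_ls^l_k+v^l_k. \tag{1}$$
The noises are independent, white and Gaussian, with covariances $Q_l\succeq0$ and $R_l\succ0$. Target priorities are absorbed into $R_l$. We assume $F_lF_l^\top+Q_l\succ0$, which keeps all covariances below positive definite. The radar model of [1], with invertible $F_l$ and singular $Q_l$, satisfies this assumption.

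Let $\gamma^l_k=1$ if $z^l_{k-1}$ is received and $\gamma^l_k=0$ otherwise. These variables are independent, with $\mathbb E\gamma_k^l=p_l\in(0,1]$. Omitting the target index, put $A=H^\top R^{-1}H$. The filter covariance $P_k$ and the prior covariance $\bar P_k$ evolve as
$$P_k=F(P_{k-1}^{-1}+\gamma_kA)^{-1}F^\top+Q,\qquad \bar P_k=F\bar P_{k-1}F^\top+Q. \tag{2}$$

## III. Sequential Detection Problem

*Notation.* We write $|\cdot|$ for the determinant of a matrix and $\oplus$ for a block diagonal sum. Let $\mathcal C_m$ be the cone of $L$-tuples of positive definite $m\times m$ matrices. A tuple is identified with a block diagonal matrix of size $Lm$. The cone has dimension $d=Lm(m+1)/2$ and carries the order $\succeq$, the inner product $\langle W,X\rangle=\operatorname{tr}(WX)$ and the associated norm. For $\kappa>1$, put
$$\Omega_\kappa=\{X\in\mathcal C_m:\kappa^{-1}I\preceq X\preceq\kappa I\}.$$
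A set $K\subseteq\mathcal C_m$ is an *upper set* if $X\in K$ and $Y\succeq X$ imply $Y\in K$. "Closed" means closed relative to $\mathcal C_m$. "Increasing" and "decreasing" are meant in the weak sense.

### A. Formulation of the Stopping Cost

Target 1 has the highest priority. Given weights $\alpha_l\ge0$ and $\beta_l>0$, the cost of stopping at epoch $k$ is
$$\bar C_k=-I^1_k+\sum_{l\ge2}I^l_k,\qquad I^l_k=\alpha_l\log|\bar P^l_k|-\beta_l\log|P^l_k|. \tag{3}$$
This is Case 3 of [1]. Taking $\alpha_l=\beta_l$ gives mutual information, and taking $\alpha_l=0$ gives conditional entropy.

*Remark.* Cases 1 and 2 of [1] replace the sum by a maximum or a minimum. They coincide with (3) when $L=2$. We exclude them for $L\ge3$, because the monotonicity asserted in [1] can then fail.

To see this, take three unmeasured scalar targets with $\alpha_l=0$ and $\beta_l=1$. Let target 1 be static, meaning $F_1=1$ and $Q_1=0$.

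- For the maximum, let target 2 be static, and take $F_3=0$, $Q_3=4$, $P_0^3=1$ and operating cost $\log2$. Stopping is strictly optimal at $P_0^2=1$, and continuing at $P_0^2=4$.
- For the minimum, let target 3 be static with $P^3_0=1$, and take $F_2=Q_2=1$ and operating cost $\log(3/2)$. Stopping is strictly optimal at $P_0^2=1/8$, and continuing at $P_0^2=1$.

Both switches run opposite to the direction stated in [1, Theorem 1].

### B. Formulation of the Sequential Decision Problem

Fix $L$, the weights and the detection probabilities. A *model with $n$ states* consists of the matrices $F_l,Q_l,H_l,R_l$, the priors $\bar P^l_0\succ0$, and an operating cost $c>0$.

The decision maker minimizes $\mathbb E\{c\tau+\bar C_\tau\}$ over stopping times $\tau\ge0$ of the detection process that have finite mean. Relative to stopping at once, the gain and the value are
$$G_k=\bar C_0-\bar C_k-ck,\qquad V=\sup_\tau\mathbb E\,G_\tau\in[0,\infty]. \tag{4}$$

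We describe the initial filter covariances by
$$X=\big((P^1_0)^{-1},P^2_0,\dots,P^L_0\big). \tag{5}$$
The *stopping set* is $\mathcal S=\{X\in\mathcal C_n:V(X)=0\}$. At a later epoch $k$, the same definition applies with $\bar P_k$ as the prior.

For $m\le n$, the *$m$-section* of $\mathcal S$ is
$$\mathcal S_m=\{X\in\mathcal C_m:(X^1\oplus I,\dots,X^L\oplus I)\in\mathcal S\}.$$
It gives the optimal decision as a function of the covariance of the first $m$ states of each target, when the other states are independent with unit variance. In particular $\mathcal S_n=\mathcal S$.

### C. Main Result: Characterization of Stopping Sets

In the coordinates (5), the monotonicity in the filter covariances proved in [1] says that $\mathcal S$ is an upper set.

> **Theorem 1.** Consider the cost (3), with any $L\ge2$, $\alpha_l\ge0$, $\beta_l>0$ and $p_l\in(0,1]$.
>
> 1. For every model, $\mathcal S$ and all its sections $\mathcal S_m$ are closed convex upper sets.
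> 2. Let $K\subseteq\mathcal C_m$ be a closed convex upper set, and let $\kappa>1$ and $\varepsilon>0$. There is a model with $2m^2+5$ states such that
> $$X\in K\ \Longrightarrow\ X\in\mathcal S_m\ \Longrightarrow\ (1+\varepsilon)X\in K\qquad\text{for all }X\in\Omega_\kappa. \tag{6}$$
> For these initial conditions the value is finite and is attained by a bounded stopping time.
> 3. Suppose that all $p_l=1$ and $m\le n<m^2/4$. Then there are a closed convex upper set $K$ and an $\varepsilon>0$ for which no model with $n$ states satisfies (6) with $\kappa=2$.

The proof is in Appendix B. Suppose a property of stopping sets holds for all models, passes to sections, and survives the limits in (6). By claim 2, every closed convex upper set has that property. In this sense claim 1 cannot be improved.

The theorem also measures how much convexity adds to monotonicity.

**Corollary 1.** *Let $\rho>Lm$. For every upper set $K\subseteq\mathcal C_m$ and every $\kappa>1$, some model with $2m^2+5$ states satisfies (6) with $\rho$ in place of $1+\varepsilon$. For $1<\rho<Lm$ this fails for some $K$ and $\kappa$, whatever the number of states.*

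Claim 1 depends on the following result, proved in Appendix C. Its monotonicity part follows from [1, Theorem 2].

> **Theorem 2.** Fix one target and a detection sequence $\gamma_1,\dots,\gamma_k$. Then $\log|P_0|-\log|P_k|$ is increasing and concave as a function of $P_0$. It is decreasing and convex as a function of $P_0^{-1}$.

*Discussion.* Claim 2 is a worst-case statement. Its models have unstable $F_l$, singular $Q_l$, a diffuse prior and a small operating cost. They also measure every target. Narrower classes, such as stable targets or the unmeasured low priority targets of [1, Case 4], may have further structure. If a suitable deadline is imposed, the construction tolerates small perturbations and $Q_l$ can be taken positive definite; see the remark following its proof.

## IV. Limits of Parametrized Policies

Convexity suggests policies made of $t$ *linear tests*:
$$\text{stop if and only if }\ \langle W_i,X\rangle\ge1\ \text{ for }i=1,\dots,t,\qquad W_i\succeq0. \tag{7}$$
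Call a decision region $E\subseteq\mathcal C_m$ *$\rho$-accurate on $\Omega_\kappa$* for a model if
$$X/\rho\in\mathcal S_m\ \Longrightarrow\ X\in E\ \Longrightarrow\ \rho X\in\mathcal S_m\qquad\text{for all }X\in\Omega_\kappa.$$
Such a region can err only within a factor $\rho$ of the optimal boundary. Recall that the VC dimension of a family of sets is the supremum of the sizes of finite point sets on which it realizes every labelling.

> **Theorem 3.** In the setting of Theorem 1, let $0<\varepsilon\le1$ and $\kappa>1$. There are constants $C_1,C_2>0$, depending only on $L,m,\kappa$, with the following properties.
>
> 1. Every model with at least $m$ states has a policy (7) with $t\le C_1\varepsilon^{-(d-1)/2}$ that is $(1+\varepsilon)$-accurate on $\Omega_\kappa$.
> 2. Some model with $2m^2+5$ states requires $t\ge C_2\varepsilon^{-(d-1)/2}$. Moreover, any family containing a region that is $(1+\varepsilon)$-accurate on $\Omega_\kappa$ for every model of this dimension has VC dimension at least $C_2\varepsilon^{-(d-1)/2}$.
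> 3. Given a family of finite VC dimension and any $\rho>1$, there are a range $\kappa'$ and a model with $2m^2+5$ states for which no member of the family is $\rho$-accurate on $\Omega_{\kappa'}$.

The proof is in Appendix D.

The four families in [1, Section IV] are defined by semialgebraic conditions on the covariances and finitely many real parameters, among which we count the priors. Every such family has finite VC dimension [10], so claim 3 applies to all four. Taking $m=1$ shows that it already applies to two targets with seven states each.

These bounds concern which action is optimal. They do not give a lower bound on the absolute excess cost, since the gains in our models are small.

## V. Application: The Threshold Switching Curve

Let $L=2$ and $m=1$. As in [1, Fig. 1], the optimal policy stops when $P^1\le g(P^2)$, for an increasing function $g$ with values in $[0,\infty]$. It is noted in [1] that $g$ is therefore differentiable almost everywhere.

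Claim 1 of Theorem 1 says that **$1/g$ is convex**. Hence, on the interior of the interval where $0<g<\infty$, the curve is locally Lipschitz, has one-sided derivatives everywhere, and is twice differentiable almost everywhere.

Conversely, every finite positive increasing $g$ with $1/g$ convex is a limit, in the sense of (6), of switching curves of 1-sections of seven-state models. For example, $g(y)=e^y$ and $g(y)=y^a$ with $a>0$ are such limits. The smooth increasing curve $g(y)=1+y^2$ is not a limit in any dimension, because $1/g$ is strictly concave on $(0,1/\sqrt3)$.

Claim 1 also applies to the linearized fly-by radar example of [1], which uses the cost (3). For given priors, once stopping is known to be optimal at several points (5), it is optimal throughout their convex hull.

## VI. Conclusions

For the additive mutual information cost, the stopping set is convex as well as monotone in the coordinates (5). Over unrestricted linear Gaussian models, these two properties characterize the limits of its $m$-sections, and $2m^2+5$ states per target suffice to obtain all of them. Approximating these sections is therefore as hard, in the worst case, as approximating an arbitrary convex upper set. We do not know whether missed detections allow a smaller order of dimension.

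## Appendix

### A. Preliminaries

By (2),
$$\frac{FF^\top+Q}{1+\|P_{k-1}^{-1}\|+\|A\|}\preceq P_k\preceq FP_{k-1}F^\top+Q .$$
Thus $\|P_k\|$ and $\|P_k^{-1}\|$ grow at most geometrically, uniformly over detection sequences. The same holds for $\bar P_k$, so $G_k=O(k)$. By dominated convergence, the supremum in (4) may be restricted to bounded stopping times. We make this restriction from now on.

**Lemma 1.** *Let $K\subseteq\mathcal C_m$ be a closed convex upper set and $0<\varepsilon\le1$. There are $t\le C_1\varepsilon^{-(d-1)/2}$ tuples $W_i\succeq0$ such that, for $X\in\Omega_\kappa$,*
$$X\in K\ \Longrightarrow\ \min_i\langle W_i,X\rangle\ge1\ \Longrightarrow\ (1+\varepsilon)X\in K.$$

*Proof.* If $K$ is empty, use $W=0$. If $K=\mathcal C_m$, use $W=\kappa I$.

Otherwise let $f(X)=\sup\{s>0:X/s\in K\}$. This function is finite, positive, increasing, concave and homogeneous of degree one, and $K=\{f\ge1\}$. The normalized function $h=f/f(I)$ satisfies $\lambda_{\min}(X)\le h(X)\le\lambda_{\max}(X)$.

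Put $\Sigma=\{X/\operatorname{tr}X:X\in\Omega_\kappa\}$ and $b=1/(Lm\kappa^2)$, so that $bI\preceq Y\preceq I$ on $\Sigma$. For each $Y\in\Sigma$ choose a supergradient $Z_Y$ of $h$ at $Y$. Homogeneity gives $\langle Z_Y,Y\rangle=h(Y)$ and $\langle Z_Y,\cdot\rangle\ge h>0$ on $\mathcal C_m$. Hence $Z_Y\succeq0$ and $\|Z_Y\|\le\operatorname{tr}Z_Y\le1/b$.

Let $\Pi$ be the orthogonal projection onto the tuples of total trace zero. The points $\Pi(Y-Z_Y)$ lie in a ball of radius $1+1/b$ and dimension $d-1$. Choose $Y_1,\dots,Y_t$ whose images form a maximal $r$-separated subset of these points, where $r=2\sqrt{b\varepsilon}$. Comparing volumes gives $t\le C_1\varepsilon^{-(d-1)/2}$.

Write $Z_i=Z_{Y_i}$. For $Y\in\Sigma$, choose $i$ with $\|(Y-Y_i)+\Pi(Z_i-Z_Y)\|\le r$. Using $\langle Z_i-Z_Y,Y_i\rangle\le0$ and $4\langle x,y\rangle\le\|x+y\|^2$, we obtain
$$\langle Z_i,Y\rangle-h(Y)\le\langle\Pi(Z_i-Z_Y),\,Y-Y_i\rangle\le r^2/4\le\varepsilon h(Y).$$
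With $W_i=f(I)Z_i$, homogeneity gives $f\le\min_i\langle W_i,\cdot\rangle\le(1+\varepsilon)f$ on $\Omega_\kappa$. ∎

The next lemma stores lists of any length in recurrences of fixed order.

**Lemma 2.** *Let $\eta>0$, and let finitely many lists $(v_0,\dots,v_{t-1})\in[-1,1]^t$ be given. There are an integer $N$, times $k_0,\dots,k_{t-1}\in\{1,\dots,N\}$, a real sequence $u_k$, and one frequency $\omega$ for each list, such that:*

- *$u_k$ obeys a third-order linear recurrence with nonzero characteristic roots;*
- *$|\cos(k_i\omega)-v_i|\le\eta$ and $|u_{k_i}|\le\eta$ for every $i$ and every list;*
- *$u_k^2\ge2$ at all other times $k\in\{1,\dots,N\}$.*

*Proof.* Fix an integer $B\ge\max(2,2\pi/\eta)$. For a given list, write $v_i=\cos(2\pi x_i)$ with $x_i\in[0,1)$, and put
$$b_i=\lfloor Bx_i\rfloor,\qquad \omega=2\pi\sum_{i=0}^{t-1}b_iB^{-i-1}.$$
Both $x_i$ and the fractional part of $B^i\omega/(2\pi)$ lie in $[b_i/B,(b_i+1)/B)$. Hence $|\cos(B^i\omega)-v_i|\le\eta$.

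For a large even multiple $T$ of $B^t$, define
$$N=(t-\tfrac12)T,\qquad k_i=iT+(-B)^i,\qquad u_k=2\Big(\frac T\pi\sin\frac{\pi k}T-B^{k/T}\Big).$$
The sequence $u_k$ is a sinusoid plus an exponential, which proves the first assertion. Since $T\omega\in2\pi\mathbb Z$, we have $\cos(k_i\omega)=\cos(B^i\omega)$.

Every $k\in\{1,\dots,N\}$ has the form $iT+y$ with integers $0\le i<t$ and $|y|\le T/2$. Then
$$\frac{u_k}2=(-1)^i\frac T\pi\sin\frac{\pi y}T-B^{i+y/T}.$$
If $|y|>\pi(B^t+1)/2$, the right side has absolute value at least $2|y|/\pi-B^t>1$.

The remaining pairs $(i,y)$ lie in a finite set independent of $T$. For each of them, as $T\to\infty$, the right side tends to the integer $(-1)^iy-B^i$. This integer vanishes exactly when $y=(-B)^i$. A sufficiently large $T$ therefore gives the claims about $u_k$. ∎

Our models are assembled from two kinds of block. Each is specified by an invertible matrix $\Psi$ and a matrix $\Gamma$ with the same number of rows.

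- A *noise block* has $F=\Psi^{-1}$, $Q=\Gamma\Gamma^\top$ and $H=0$.
- A *sensing block* has $F=\Psi^\top$, $Q=0$, $H=(\Psi\Gamma)^\top$ and $R=I$.

**Lemma 3.** *Put $Z_j=(\Psi^j\Gamma)(\Psi^j\Gamma)^\top$. Then*
$$\log|P_0|-\log|P_k|+k\log|FF^\top|=\begin{cases}-\log\big|I+P_0^{-1}\sum_{j=1}^kZ_j\big|&\text{for a noise block},\\[3pt] \phantom{-}\log\big|I+P_0\sum_{j=1}^k\gamma_jZ_j\big|&\text{for a sensing block}.\end{cases} \tag{8}$$

*Proof.* Induction on (2) gives $P_k=F^k(P_0+\sum_jZ_j)(F^k)^\top$ in the first case and $P_k=F^k(P_0^{-1}+\sum_j\gamma_jZ_j)^{-1}(F^k)^\top$ in the second. Take determinants. ∎

### B. Proof of Theorem 1 and Corollary 1

**Claim 1.** For a fixed detection sequence,
$$G_k=\beta_1\log\frac{|P^1_0|}{|P^1_k|}-\sum_{l\ge2}\beta_l\log\frac{|P^l_0|}{|P^l_k|}+\text{a term independent of }X.$$
By Theorem 2, this is a continuous, convex, decreasing function of $X$. So is $\mathbb EG_\tau$ for each bounded $\tau$. Therefore $\mathcal S=\bigcap_\tau\{X:\mathbb EG_\tau\le0\}$ is a closed convex upper set. Each section is its preimage under an affine increasing map and has the same properties. ∎

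**Claim 2.** We arrange that, to first order in a small parameter, continuing until time $k_i$ is profitable when the $i$th linear test for $K$ fails by a margin. Throughout, $X$ ranges over $\Omega_\kappa$.

*Step 1: Linear tests with a margin.* Choose $\rho\in(1,2]$ with $\rho^3\le1+\varepsilon$, and put $\sigma=1-1/\rho$. Apply Lemma 1 with factor $\rho$ and range $\rho^2\kappa$, and multiply the resulting tuples by $\rho$. Call them $W_0,\dots,W_{t-1}$. The lemma, applied at $X$ and at $\rho^2X$, gives
$$X\in K\Rightarrow\min_i\langle W_i,X\rangle\ge1+\sigma,\qquad(1+\varepsilon)X\notin K\Rightarrow\min_i\langle W_i,X\rangle\le1-\sigma. \tag{9}$$

*Step 2: Storing the tests.* Let $a>0$ bound the absolute values of all entries of the matrices $(W_i^l)^{1/2}$. For each $l$ and each position $(r,s)$, these entries divided by $a$ form a list indexed by $i$. Apply Lemma 2 to these $Lm^2$ lists, and use the resulting frequencies to define
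$$U^l_k=a\big[\cos(k\omega^l_{rs})\big]_{r,s=1}^m,\qquad q_k^0(X)=u_k^2+\sum_l\operatorname{tr}\big(X^lU^l_k(U^l_k)^\top\big).$$
For sufficiently small $\eta$, we have $|q^0_{k_i}(X)-\langle W_i,X\rangle|\le\sigma/4$ for all $i$ and $X$. At all other times $1\le k\le N$, we have $q^0_k(X)\ge2$.

We next realize $U_k^l$ with $2m^2$ states. Let $O_l$ be the direct sum of the plane rotations through the angles $\omega^l_{rs}$, and let $e_{rs}$ be the first unit vector in plane $(r,s)$. Let $C$ have $r$th row $\sum_se_{rs}^\top$, and let $\Gamma$ have $s$th column $a\sum_re_{rs}$. Then $CO_l^k\Gamma=U_k^l$.

Since $C$ has rank $m$, we can append rows to obtain an invertible matrix $\tilde C$, and these rows may be scaled to be arbitrarily small. Put $\Phi_l=\tilde CO_l\tilde C^{-1}$ and $\Gamma_l=\tilde C\Gamma$. The first $m$ rows of $\Phi_l^k\Gamma_l$ equal $U_k^l$, and the other rows are arbitrarily small for $k\le N$.

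Similarly, for any $\xi>0$, a rescaled companion matrix gives an invertible $3\times3$ matrix $\Phi_0$ and a vector $\Gamma_0$ with
$$\Phi_0^k\Gamma_0=(u_k,\ \xi u_{k+1},\ \xi u_{k+2})^\top.$$
Replace $(\Phi_1,\Gamma_1)$ by $(\Phi_1\oplus\Phi_0,\Gamma_1\oplus\Gamma_0)$. Define
$$Y^l_k=(\Phi_l^k\Gamma_l)(\Phi_l^k\Gamma_l)^\top,\qquad q_k(X)=\sum_{l=1}^L\operatorname{tr}(\hat X^lY_k^l),$$
where $\hat X^l=X^l\oplus I$ has the size of $\Phi_l$.

Choose $\xi$ and the appended rows so small that $0\le q_k-q_k^0\le\sigma/4$ for $1\le k\le N$. By (9),
$$\begin{aligned}X\in K&\ \Longrightarrow\ q_k(X)\ge1+\sigma/2\ \text{ for all }1\le k\le N,\\ (1+\varepsilon)X\notin K&\ \Longrightarrow\ q_k(X)\le1-\sigma/2\ \text{ for some }1\le k\le N.\end{aligned} \tag{10}$$
Let $\bar q$ be the maximum of $q_k(X)$ over these $k$ and over $\Omega_\kappa$. Fix $M\ge2$ with $\bar q/(M-1)\le\sigma/4$.

*Step 3: The model.* The last parameter to be chosen is $\delta\in(0,1/2]$. Each target is the direct sum of its blocks, in the order listed.

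| Target | Block | Size | $\Psi$ | $\Gamma$ |
|---|---|---|---|---|
| $1$ | noise | $2m^2+3$ | $\sqrt M\,\Phi_1$ | $\sqrt{\delta/\beta_1}\,\Gamma_1$ |
| $1$ | sensing | $1$ | $\sqrt M$ | $\sqrt{\delta/(\beta_1p_1)}$ |
| each $l\ge2$ | sensing | $2m^2$ | $\sqrt M\,\Phi_l$ | $\sqrt{\delta/(\beta_lp_l)}\,\Gamma_l$ |
| $2$ | sensing | $1$ | $\delta^{-3/2}$ | $\delta^{1+3N/2}$ |

Complete each target to $2m^2+5$ states with unmeasured, noise-free scalar states. There is at least one such state per target, so their dynamics can be chosen to make $|F_lF_l^\top|=1$. Set $c=\delta^2$ and $\bar P_0^l=\delta^{-1}I$.

The initial covariances on the $m$-section respect these blocks, so Lemma 3 applies. The terms $k\log|FF^\top|$ cancel within each target. Put $\zeta_j=\delta^{2-3(j-N)}$. With all sums over $j$ running from $1$ to $k$, the exact gain is
$$\begin{aligned}G_k={}&\beta_1\log\Big(1+\frac{\delta}{\beta_1p_1}\sum_j\gamma^1_jM^j\Big)+\alpha_1\log\Big|I+\frac{\delta^2}{\beta_1}\sum_jM^jY^1_j\Big|\\&-\beta_1\log\Big|I+\frac\delta{\beta_1}\hat X^1\sum_jM^jY_j^1\Big|-\sum_{l\ge2}\beta_l\log\Big|I+\frac\delta{\beta_lp_l}\hat X^l\sum_j\gamma_j^lM^jY_j^l\Big|\\&-\beta_2\log\Big(1+\sum_j\gamma_j^2\zeta_j\Big)-\delta^2k.\end{aligned} \tag{11}$$

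*Step 4: It never pays to continue past $N$.* The first line of (11) lies between $0$ and $C_0k$, with $C_0$ independent of $\delta$, because $M^j\|Y_j^1\|$ grows at most geometrically. Every other term of (11), taken with its sign, is decreasing in $k$.

For $j>N$ we have $\zeta_j\ge1/\delta$, and so
$$1+\sum_{i<j}\zeta_i\le(\delta+2\delta^3)\zeta_j\le2\delta\zeta_j.$$
A detection of target 2 at step $j>N$ therefore lowers the last line of (11) by at least $\beta_2\log(1/(2\delta))$. For $k>N$ we also have $k\le(N+1)(k-N)$. Hence
$$G_k-G_N\le\sum_{j=N+1}^k\Big(C_0(N+1)-\beta_2\gamma_j^2\log\frac1{2\delta}\Big).$$
For small $\delta$, each summand has negative mean. The event $\{\tau\ge j\}$ is independent of the detections at step $j$. Thus $\mathbb EG_\tau\le\mathbb EG_{\min(\tau,N)}$ for every bounded $\tau$. The value is consequently a maximum over the finitely many stopping times $\tau\le N$.

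*Step 5: The decision at time zero.* Expanding (11), uniformly over $k\le N$, $X\in\Omega_\kappa$ and detection sequences, gives
$$G_k=\delta\sum_{j=1}^kM^j\Big(\frac{\gamma_j^1}{p_1}-\operatorname{tr}(\hat X^1Y_j^1)-\sum_{l\ge2}\frac{\gamma_j^l}{p_l}\operatorname{tr}(\hat X^lY_j^l)\Big)+O(\delta^2).$$
A stopping time is either identically zero or always at least one. For $1\le\tau\le N$, the independence used in Step 4 yields
$$\mathbb EG_\tau=\delta\,\mathbb E\,D_\tau(X)+O(\delta^2),\qquad D_k(X)=\sum_{j=1}^kM^j\big(1-q_j(X)\big). \tag{12}$$

If $X\in K$, then (10) gives $D_k(X)\le-\sigma/2$ for every $1\le k\le N$. For small $\delta$, stopping at once is optimal.

If $(1+\varepsilon)X\notin K$, take the time $k$ supplied by (10). Then
$$D_k(X)\ge M^k\Big(\frac\sigma2-\frac{\bar q}{M-1}\Big)\ge\frac\sigma4.$$
For small $\delta$, the deterministic rule $\tau=k$ has positive gain, so $X\notin\mathcal S_m$.

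All estimates are uniform in $X$, so a single $\delta$ gives (6). ∎

*Remark.* Suppose the deadline $\tau\le N$ is imposed as part of the problem. Step 5 involves finitely many stopping times and has a uniform strict margin. Thus (6) persists under small perturbations of the model, including those that make every $Q_l$ positive definite and all matrices rational.

**Claim 3.** With all $p_l=1$ the gains are deterministic. Viewing them as functions on the section, $\mathcal S_m=\{X:G_k(X)\le0\text{ for all }k\}$. The hypothesis $n<m^2/4$ implies $2nL+1<d$.

We first find a degree $D$, depending only on $n,m,L$, such that every model has a nonzero polynomial $f$ of degree at most $D$ satisfying
$$f\big(X,s\nabla G_k(X)\big)=0\qquad\text{for all }X\in\mathcal C_m,\ s\in\mathbb R,\ k\ge0. \tag{13}$$

Suppose first that each $F_l$ is invertible. We use the classical linear fractional form of the Riccati equation. For one target, put
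$$\mathcal H=\begin{pmatrix}F+QF^{-\top}A&QF^{-\top}\\F^{-\top}A&F^{-\top}\end{pmatrix},\qquad\text{so that}\quad\mathcal H\binom{P_{k-1}}I=\binom{P_k}IF^{-\top}(I+AP_{k-1}).$$
It follows that $|P_k|$ is the ratio of the determinants of the two blocks of $\mathcal H^k\binom{P_0}I$, and both determinants are nonzero.

By the Cayley–Hamilton theorem, $\mathcal H^k$ is a linear combination of $I,\mathcal H,\dots,\mathcal H^{2n-1}$. Collect the coefficients for all targets in $\theta_k\in\mathbb R^{2nL}$. Differentiating the log-determinants and clearing denominators shows that $\nabla G_k(X)$ is a scalar multiple of $\Lambda(X,\theta_k)$. Here $\Lambda$ is a polynomial map that does not depend on $k$, and its degree is bounded in terms of $n$ and $L$.

The map $(X,\theta,s)\mapsto(X,s\Lambda(X,\theta))$ has at most $2d-1$ variables and takes values in $\mathbb R^{2d}$. Polynomials of degree at most $D$ on $\mathbb R^{2d}$ form a space of dimension $\Theta(D^{2d})$. Their compositions with this map lie in a space of dimension $O(D^{2d-1})$. For large $D$, composition therefore has a nonzero kernel, which proves (13).

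For singular $F_l$, approximate by invertible matrices, normalize the coefficient vectors of the polynomials, and pass to a convergent subsequence.

We now choose $K$. Let $t$ be the dimension of the space of polynomials of degree at most $D$ on $\mathbb R^{2d}$. Consider pairs $(X_i,W_i)$, $1\le i\le t$, with
$$X_i\in\operatorname{int}\Omega_2,\qquad W_i\succ0,\qquad\langle W_i,X_j\rangle>\langle W_i,X_i\rangle\quad(j\ne i).$$
These conditions define an open set. It is nonempty: take distinct $X_i$ of determinant one, put $W_i=X_i^{-1}$, and use the arithmetic–geometric mean inequality.

The determinant of the matrix evaluating the $t$ monomials at the $t$ pairs is a nonzero polynomial in the pairs. We can thus choose the pairs so that no nonzero polynomial of degree at most $D$ vanishes at all of them. Put
$$K=\{X\in\mathcal C_m:\langle W_i,X-X_i\rangle\ge0\text{ for all }i\}.$$
Near $X_i$, this set coincides with its $i$th defining half-space.

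Suppose that models with $n$ states satisfy (6), with $\kappa=2$, along a sequence $\varepsilon\to0$. Fix $i$ and put $Y=X_i/(1+2\varepsilon)$. For small $\varepsilon$, we have $Y\in\Omega_2$ and $(1+\varepsilon)Y\notin K$. Hence $G_k(Y)>0$ for some $k$, while $G_k\le0$ on $K\cap\Omega_2$. Convexity of $G_k$ gives
$$\langle-\nabla G_k(Y),X-Y\rangle>0\qquad\text{for all }X\in K\cap\Omega_2.$$

Rescale $-\nabla G_k(Y)$ to have norm $\|W_i\|$. Any limit point $W$ satisfies $\langle W,X-X_i\rangle\ge0$ on a half-ball at $X_i$ with inner normal $W_i$, and so $W=W_i$. By (13), a limit point of the normalized polynomials $f$ vanishes at every pair $(X_i,W_i)$. This contradicts the choice of the pairs. ∎

**Corollary 1.** The closed convex hull $K'$ of $K$ in $\mathcal C_m$ is an upper set. If $Y\notin K$, no element of $K$ lies below $Y$. Hence $\langle Y^{-1},\cdot\rangle\ge1$ on $K$, and therefore on $K'$.

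Take $Lm<\rho'<\rho$. Since $\langle(\rho'X)^{-1},X\rangle=Lm/\rho'<1$, every $X\in K'$ has $\rho'X\in K$. Now apply claim 2 to $K'$ with $1+\varepsilon=\rho/\rho'$.

For sharpness, let $K=\{X:\lambda_{\max}(X)\ge1\}$. It contains the $Lm$ diagonal tuples with one diagonal entry equal to $1$ and the others equal to $1/\kappa$. Any $\mathcal S_m$ containing them also contains their average $\frac{1+(Lm-1)/\kappa}{Lm}I$. The factor must then be at least $Lm/(1+(Lm-1)/\kappa)$, which tends to $Lm$ as $\kappa\to\infty$. ∎

### C. Proof of Theorem 2

We use the following fact [6, Lemma II.3], [7, Lemma 1]: for fixed $B\succeq0$, the function $\log|I+BY^{-1}|$ is convex in $Y\succ0$.

Assume $k\ge1$ and $Q\succ0$. The case of singular $Q$ follows by a pointwise limit.

Let $s_0\sim\mathcal N(0,P_0)$ and let $z$ collect the received measurements. Then $P_k=\operatorname{Cov}(s_k\mid z)$, so
$$|P_k|=|\operatorname{Cov}(z,s_k)|\,/\,|\operatorname{Cov}(z)|,$$
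where the numerator is the determinant of the joint covariance matrix.

Each of $z$ and $(z,s_k)$ is a linear function of $s_0$ plus independent noise. The noise covariance is positive definite and does not depend on $P_0$. By the matrix determinant lemma, the denominator and numerator are therefore constant multiples of $|I+P_0B_1|$ and $|I+P_0B_2|$, for some fixed $B_1,B_2\succeq0$. If no measurement is received, take $B_1=0$. Thus
$$\log|P_0|-\log|P_k|=\text{const}+\log|I+P_0B_1|-\log|P_0^{-1}+B_2|. \tag{14}$$

Both nonconstant terms, with their signs, are increasing in $P_0$ and hence decreasing in $P_0^{-1}$.

As functions of $P_0^{-1}$, both are convex. For the first this is the quoted fact, and for the second it follows from concavity of $\log\det$.

As a function of $P_0$, the first term equals $\log|I+B_1^{1/2}P_0B_1^{1/2}|$ and is concave. For $B_2\succ0$, the second equals $-\log|B_2|-\log|I+B_2^{-1}P_0^{-1}|$, which is concave by the quoted fact. A limit covers singular $B_2$. ∎

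### D. Proof of Theorem 3

Claim 1 is Lemma 1 applied to $K=\mathcal S_m$, which is permitted by claim 1 of Theorem 1.

For the lower bounds, suppose that $X_1,\dots,X_t\in\Omega_\kappa$ satisfy
$$|X_i|=1,\qquad\Big|\frac{X_i+X_j}2\Big|\ge\rho^{4Lm}\quad(i\ne j). \tag{15}$$
By the arithmetic–geometric mean inequality, every midpoint $Y$ of two distinct points satisfies $\langle X_i^{-1},Y\rangle\ge Lm\rho^4$ for every $i$. Taking $Y=(X_i+X_j)/2$ also gives $\langle X_i^{-1},X_j\rangle\ge Lm\rho^4$ for $j\ne i$.

For $J\subseteq\{1,\dots,t\}$, define the closed convex upper set
$$K_J=\{X\in\mathcal C_m:\langle X_i^{-1},X\rangle\ge Lm\rho^3\text{ for all }i\in J\}.$$
Apply claim 2 of Theorem 1 to $K_J$, with factor $\rho$ and range $\rho\kappa$. Let $E$ be $\rho$-accurate on $\Omega_\kappa$ for the resulting model.

- If $i\in J$, then $\rho^2X_i\notin K_J$. Hence $\rho X_i\notin\mathcal S_m$, and $X_i\notin E$.
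- If $Y$ is a midpoint, or $Y=X_j$ with $j\notin J$, then $Y/\rho\in K_J$. Hence $Y/\rho\in\mathcal S_m$, and $Y\in E$.

A family containing an accurate region for every model therefore realizes all labellings of the $t$ points, and has VC dimension at least $t$.

When $J=\{1,\dots,t\}$, an accurate policy (7) rejects every $X_i$ and accepts every midpoint. A linear test that rejects two of the $X_i$ also rejects their midpoint, so at least $t$ tests are needed.

It remains to find points satisfying (15). For claim 2, take $\rho=1+\varepsilon$. On $\Omega_\kappa$, the second derivative of $\log|X|$ in direction $Z$ is at most $-\|Z\|^2/\kappa^2$. For points of determinant one, this gives
$$\log\Big|\frac{X_i+X_j}2\Big|\ge\frac{\|X_i-X_j\|^2}{8\kappa^2}.$$
Pairwise distances of at least $\kappa\sqrt{32Lm\varepsilon}$ thus suffice. The set $\{|X|=1\}$ is a smooth hypersurface of dimension $d-1$ through the interior point $I$ of $\Omega_\kappa$. Its intersection with $\Omega_\kappa$ contains at least $C_2\varepsilon^{-(d-1)/2}$ points with this separation.

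For claim 3, let $t$ exceed the VC dimension of the family, and take $X_i=(\lambda^iI,\lambda^{-i}I,I,\dots,I)$. These points have determinant one, and every midpoint has determinant at least $(\lambda/4)^m$. For large $\lambda$, condition (15) holds in the range $\kappa'=\lambda^t$. The family cannot realize all labellings of these points, so it has no accurate member for at least one of the models above. ∎
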